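\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}_{\Delta}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Exact Price of Assumption-Free Safety in Black-Box Optimization with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black-box optimizer that acts on patients or on hardware must limit the fraction of its trials that are unsafe, although it observes safety only through noise. The \textsc{Safe-Bocp} scheme of Zhang, Park and Simeone keeps this fraction below a target $\alpha$ with no assumption on the constraint function, but it has no guarantee on the objective. This paper determines the best optimality ratio compatible with such a safety guarantee when objective and constraint are arbitrary and may change at every trial. The benchmark is the best of a family of proposal rules among those that keep a safety margin $\Delta$ over $T$ trials. For general noise, the optimal ratio is $\min\{1,\alpha/p\}$, where $p$ is the limiting value of a convex program over safety error signals. Under a Gaussian tail bound of scale $\sigma$, it equals $\min\{1,\alpha\exp(\Delta\sqrt{2\ln T}/\sigma)\}$ asymptotically, and it is attained by reversing the sign of the back-off threshold of \textsc{Safe-Bocp} and reweighting the errors. When the noise is known to be Gaussian, it equals
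\[
\min\big\{1,\ \alpha\cosh^2\big(\kappa\sqrt{\Delta/\sigma}\,(\ln T)^{3/4}\big)\big\}
\]
asymptotically, where $\kappa$ is determined by a planar obstacle problem. If a fraction $T^{-1/2}$ of the readings may be outliers, then $\kappa=\sqrt{2/(3\pi)}$.
\end{abstract}

\section{Introduction}

\subsection{Context and Scope}
\IEEEPARstart{D}{ose} selection, controller tuning and recommendation are sequential problems in which each trial returns a noisy value of an objective and a noisy value of a safety constraint. Safe Bayesian optimization (BO) methods such as \textsc{SafeOpt} \cite{sui,berkenkamp} avoid unsafe trials if their model of the constraint is correct. Zhang, Park and Simeone \cite{zhang} removed this requirement. Their \textsc{Safe-Bocp} scheme accumulates a \emph{safety error signal} and retreats towards a known safe solution when the total grows too fast. For every constraint function, at most a fraction $\alpha$ of its trials are then unsafe, with high probability if the feedback is noisy.

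Safety alone is easy to obtain. An optimizer can ignore the safety feedback, explore in a fraction $\alpha$ of the trials, and use the known safe solution otherwise. It then collects a fraction $\alpha$ of the attainable value. The question is how much more can be collected by reading the feedback. This is the trade-off between violation rate and optimality ratio, which \cite{zhang} examines experimentally.

As an example, consider a clinic that treats each patient once. Toxicity varies between patients in a way that no trusted model describes, and it is measured with noise. Suppose that some dosing rule is safe for every patient, by a margin much smaller than the noise. No single reading shows whether a patient was harmed, and no reading can be repeated. Can the clinic use this rule almost always, while guaranteeing that it would harm at most a fraction $\alpha$ of \emph{any} sequence of patients?

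We show that it can. We find the smallest margin for which this is possible, including the constant, and the best optimality ratio at every smaller margin.

\subsection{Related Work}
The dependence of safe BO on a norm bound for the constraint is examined in \cite{fiedler}, and \cite{tokmak} estimates such a bound from data. Reference \cite{zhang} instead builds on online conformal prediction \cite{gibbs}. Its counter of excess errors is the starting point of our algorithm. Online conformal prediction with corrupted binary feedback is studied in \cite{wang}. Bandits with knapsacks \cite{immorlica} observe the resource that they consume, and online learning with noisy constraint values \cite{aggarwal} controls the size of the violations. Here the budget applies to the \emph{number} of negative constraint values, which is never observed.

The closest statistical work is that of Carpentier, Delattre, Roquain and Verzelen \cite{carpentier}. They estimate the smallest mean of $n$ Gaussian observations when a fixed fraction of the observations share that mean. Up to constants, they obtain the rate $(\ln n)^{-1/2}$ under a stochastic ordering condition, and the rate $(\ln n)^{-3/2}$, using Chebyshev polynomials, when all observations are Gaussian. The orders of magnitude of our two critical margins therefore already appear in \cite{carpentier}, for a related offline problem. What is new here is the solution of the optimization problem, the exact limiting curves, and their constants. Other related work bounds the number of means above a threshold \cite{brennan}, or obtains sharp constants for the deconvolution of very smooth densities \cite{butucea}.

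Several tools are borrowed. The duality between tests and Hellinger distances of convex families is due to Le Cam \cite{lecam}, and we use it in the exponential form of \cite{gjn}. Rescaling a tail count is the idea behind Storey's estimator \cite{storey}. Correcting a loss for known noise appears in \cite{natarajan}, and removing Gaussian noise by adding imaginary noise appears in \cite{stefanski}. Subharmonic envelopes and weighted $\bar\partial$ estimates are standard in complex analysis \cite{saff,hormander}.

\subsection{Main Contributions}

\begin{table}[t]
\caption{Asymptotic performance under Gaussian noise of variance $\sigma^2$, with $L=\ln T$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|}
\hline
& Optimality ratio & Margin at which the mean error signal falls to $\alpha$\\
\hline
\textsc{P-Safe-Bocp} \cite{zhang}, tail bound known & no guarantee & $\sigma\sqrt{2L}$\\
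\hline
Optimum, tail bound known & $\min\{1,\alpha e^{\Delta\sqrt{2L}/\sigma}\}$ & $\sigma\ln(1/\alpha)/\sqrt{2L}$\\
\hline
Optimum, noise law known & $\min\{1,\alpha\cosh^2(\kappa_0\sqrt{\Delta/\sigma}\,L^{3/4})\}$ & $\sigma\arcosh^2(\alpha^{-1/2})/(\kappa_0^2L^{3/2})$\\
\hline
\end{tabular}
\end{table}

The results are as follows; see also Table~\ref{tab}.

\noindent$\bullet$ We introduce \textsc{Safe-Sig}, an optimizer driven by a general safety error signal. We prove finite-horizon guarantees on both safety and optimality, with no structural assumption on the objective or on the constraint.

\noindent$\bullet$ We prove that, with the best signal, \textsc{Safe-Sig} attains the largest asymptotic optimality ratio of \emph{any} safe optimizer.

\noindent$\bullet$ We evaluate this ratio when only a tail bound on the noise is known, as in \cite{zhang}. For Gaussian tails, the required margin is smaller than that of \cite{zhang} by a factor of order $\ln T$.

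\noindent$\bullet$ We evaluate it when the noise law is known to be Gaussian, with or without outliers. The required margin shrinks by a further factor of order $\ln T$, and the ratio follows an exact $\cosh^2$ law.

Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:signal} defines safety error signals. Sec.~\ref{sec:algo} presents the algorithm, and Sec.~\ref{sec:converse} proves the matching converse. Sec.~\ref{sec:tail} and Sec.~\ref{sec:known} treat tail bounds and known noise laws. Sec.~\ref{sec:end} discusses limitations.

\section{Problem Formulation}\label{sec:problem}

\subsection{Sequential Optimization of Arbitrary Functions}
Let $\mathcal X$ be a set of at least two solutions, including a known safe solution $\x_0$. At each iteration $t=1,\dots,T$, an \emph{environment} chooses, possibly on the basis of the past, an objective $f_t:\mathcal X\to[0,1]$, a constraint $q_t:\mathcal X\to\R$ with $q_t(\x_0)\ge0$, and a noise law. The optimizer sees none of these. It receives proposals $\x_{t,1},\dots,\x_{t,N}$ from $N$ \emph{rules}, selects $\x_t\in\mathcal X$, and observes
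\begin{equation}
y_t=f_t(\x_t)+\epsilon_{f,t},\qquad z_t=q_t(\x_t)+\epsilon_{q,t}.
\end{equation}
Both noises are drawn afresh: $\epsilon_{f,t}$ is centered Gaussian with known variance $\sigma_f^2$, and $\epsilon_{q,t}$ follows the chosen law.

The proposals are arbitrary, and we regard them as part of the environment. A rule may repeat one point of a grid, map a context to a solution, or run \textsc{SafeOpt} on the shared history with its own kernel and scaling parameter. Given a \emph{margin} $\Delta>0$, the benchmark is
\begin{equation}
\OPT=\max\Big\{\sum_{t=1}^Tf_t(\x_{t,i})\ :\ 1\le i\le N,\ \ q_t(\x_{t,i})\ge\Delta\text{ for all }t\Big\},
\end{equation}
with $\OPT=0$ if no rule qualifies.

\subsection{Noise Models}
A \emph{noise model} is a pair of non-empty classes $\mathcal E_0\subseteq\mathcal E$ of laws with Lebesgue densities. Safety will be required for all noise laws in $\mathcal E$, and optimality for the \emph{nominal} laws in $\mathcal E_0$. We use three convex sets of laws for a reading $z=q+\epsilon$:

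\noindent$\bullet$ $\mathcal A$ (all) consists of the finite mixtures of such laws with $q\in\R$ and noise in $\mathcal E$;

\noindent$\bullet$ $\mathcal U$ (unsafe) consists of those with $q<0$ and noise in $\mathcal E$;

\noindent$\bullet$ $\mathcal G$ (good) consists of those with $q\ge\Delta$ and noise in $\mathcal E_0$.

\noindent Both $\mathcal U$ and $\mathcal G$ are subsets of $\mathcal A$.

\subsection{Safety Constraint and Optimality Ratio}
Fix $\alpha,\delta\in(0,1)$. As in \cite{zhang}, an optimizer is \emph{safe} if
\begin{equation}\label{eq:safe}
\Pr\Big(\frac1T\sum_{t=1}^T\one(q_t(\x_t)<0)\le\alpha\Big)\ge1-\delta
\end{equation}
in every environment with noise in $\mathcal E$.

We let $T\to\infty$ with $N=T^{o(1)}$. The margin and the noise model are known to the optimizer and may depend on $T$. A ratio $\rho\in[0,1]$ is \emph{achievable} if there are safe optimizers, one for each large $T$, such that
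\begin{equation}
\sum_{t=1}^Tf_t(\x_t)\ge\rho\,\OPT-o(T)
\end{equation}
with probability $1-o(1)$, uniformly over environments with nominal noise. The \emph{optimal optimality ratio} $\rho^*$ is the supremum of the achievable ratios. It is non-decreasing in the margin.

\section{Safety Error Signals}\label{sec:signal}

\subsection{The Signal of \textsc{P-Safe-Bocp}}
The noisy-feedback scheme \textsc{P-Safe-Bocp} of \cite{zhang} uses the signal $\one(z_t<\omega_q)$. The threshold is chosen so that, with probability $1-\delta$, every unsafe trial is flagged. For Gaussian noise this gives $\omega_q=(1+o(1))\sigma\sqrt{2\ln T}$. A solution with any fixed constraint value, however large, is therefore flagged with probability tending to one.

Requirement \eqref{eq:safe} concerns only the number of unsafe trials. It is enough for the \emph{sum} of the signals to dominate that number, and individual signals may be large or negative.

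\subsection{General Signals}
\begin{definition}
Let $0<s\le1/2$. A bounded measurable function $\err:\R\to\R$ is an \emph{$(s,p)$-signal} if, for all $A\in\mathcal A$, $U\in\mathcal U$ and $G\in\mathcal G$,
\begin{equation}\label{eq:signal}
\E_A\,e^{-s\,\err(z)}\le1,\qquad \E_U\,e^{-s\,\err(z)}\le e^{-s},\qquad \E_G\,e^{s\,\err(z)}\le e^{sp}.
\end{equation}
The \emph{least charge} $p(s)$ is the infimum of all $p$ for which an $(s,p)$-signal exists.
\end{definition}

Thus, up to fluctuations of order $1/s$ in the total, every trial is charged at least $0$, an unsafe trial at least $1$, and a good trial at most $p$. The constant $1$ is an $(s,1)$-signal. By Jensen's inequality, $p(s)\ge0$, and an $(s,p)$-signal is an $(s',p)$-signal for all $s'<s$. Hence $p(s)\in[0,1]$ is non-decreasing in $s$.

\begin{lemma}[Construction of Signals]\label{lem:linear}
Suppose that $\E_Ah\ge0$, $\E_Uh\ge1$, $\E_Gh\le p$ and $\E_Gh^2\le v$ for all $A\in\mathcal A$, $U\in\mathcal U$ and $G\in\mathcal G$. If $s\|h\|_\infty\le1/2$, then $h+sh^2$ is an $(s,p+3sv)$-signal.
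\end{lemma}
\begin{proof}
For $|t|\le1/2$ we have $e^{-t-t^2}\le1-t$ and $e^{t+t^2}\le1+t+3t^2$. Set $t=sh(z)$ and take expectations.
\end{proof}

\section{Safe Optimization from a Signal}\label{sec:algo}

\subsection{\textsc{Safe-Sig}}
\textsc{Safe-Sig} keeps one counter of excess errors for each rule, and retires a rule when its counter becomes too large. Given an $(s,p)$-signal with $0<p\le1$, set
\begin{equation}
\tau=\frac{\ln(2N/\delta)}{s},\qquad
\varepsilon_T=\frac{N(1+2\tau)}{T}+\sqrt{\frac{\ln(2/\delta)}{2T}},\qquad
\theta=\min\Big\{1,\frac{\alpha-\varepsilon_T}{p}\Big\},
\end{equation}
and $R=\sigma_f\sqrt{2\ln(2T/\delta)}$. Rules are selected by Exp3.P \cite{auer}. For adaptively chosen gains in $[0,1]$, its regret is at most $5.15\sqrt{NT\ln(N/\delta)}$ with probability $1-\delta$ \cite[Theorem 3.2]{bubeck}. The procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
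\caption{\textsc{Safe-Sig}}\label{alg}
\textbf{Initialize} $D_1=\dots=D_N=0$\\
\For{$t=1,\dots,T$}{
Draw $\xi_t\sim\mathrm{Bernoulli}(\theta)$, and obtain a rule $i$ from Exp3.P\\
\eIf{$\xi_t=1$ and $D_i\le\tau$}{
Try $\x_t=\x_{t,i}$, and take $y_t$ as the gain\\
Update $D_i\leftarrow D_i+\err(z_t)-p$
}{
Try $\x_t=\x_0$, and take a fresh $\mathcal N(0,\sigma_f^2)$ sample as the gain
}
Clip the gain to $[-R,1+R]$, rescale it to $[0,1]$, and pass it to Exp3.P
}
\end{algorithm}

\subsection{Safety and Optimality Guarantees}
\begin{theorem}[Guarantees of \textsc{Safe-Sig}]\label{thm:algo}
If $\varepsilon_T<\alpha$, then \textsc{Safe-Sig} is safe. In every environment with nominal noise, with probability at least $1-3\delta$,
\begin{equation}\label{eq:value}
\sum_{t=1}^Tf_t(\x_t)\ge\theta\,\OPT-6(1+2R)\sqrt{NT\ln(2N/\delta)}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Safety.} Fix a rule $i$, and take sums over the iterations in which its proposal is tried. By \eqref{eq:signal}, the process $\exp\big(s\sum[\one(q_t(\x_t)<0)-\err(z_t)]\big)$ is a non-negative supermartingale. By Ville's maximal inequality and a union bound, with probability $1-\delta/2$ the sum in the exponent never exceeds $\tau$, for any rule.

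Suppose that rule $i$ is tried $n_i\ge1$ times. Just before its last trial we have $D_i\le\tau$, so its signals up to then sum to at most $pn_i+\tau$. It therefore causes at most $pn_i+2\tau+1$ violations. By Hoeffding's inequality, $\sum_in_i\le\sum_t\xi_t\le\theta T+\sqrt{T\ln(2/\delta)/2}$ with probability $1-\delta/2$. The total number of violations is then at most $(p\theta+\varepsilon_T)T\le\alpha T$.

\emph{Optimality.} Now sum only over the trials of rule $i$ with $q_t(\x_t)\ge\Delta$. Under nominal noise, $\exp\big(s\sum[\err(z_t)-p]\big)$ is a supermartingale. Hence, with probability $1-\delta/2$, no rule that qualifies for $\OPT$ is ever retired. By the Azuma--Hoeffding inequality, with probability $1-\delta/2$, all rules satisfy
\[
\sum_{t=1}^T\xi_tf_t(\x_{t,i})\ge\theta\sum_{t=1}^Tf_t(\x_{t,i})-\sqrt{T\ln(2N/\delta)/2}.
\]
Let $r_{t,i}=\xi_tf_t(\x_{t,i})$ if rule $i$ is not retired before iteration $t$, and $r_{t,i}=0$ otherwise. Exp3.P faces clipped versions of the gains $r_{t,i}+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma_f^2)$ is common to all rules. With probability $1-\delta$ we have $|\epsilon_t|\le R$ for all $t$. Then nothing is clipped, and $\epsilon_t$ cancels from the regret. Finally, $f_t(\x_t)$ is at least the value $r_{t,i}$ of the selected rule. The regret bound, multiplied by $1+2R$, gives \eqref{eq:value}.
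\end{proof}

\section{The Optimal Optimality Ratio}\label{sec:converse}

\subsection{Hidden Violations}
If no signal has charge $p$, then a fraction $p$ of unsafe trials can be hidden in readings that look good.

\begin{lemma}[Hidden Violations]\label{lem:dual}
If $0<p<p(s)$, there are $G\in\mathcal G$, $U\in\mathcal U$ and $A\in\mathcal A$ such that the densities $g$ of $G$ and $m$ of $M=pU+(1-p)A$ satisfy $\int\sqrt{gm}\ge1-s$.
\end{lemma}
\begin{proof}
Suppose not. Consider $J(h;G,M)=\int(e^hg+e^{-h}m)$ on the weak-$*$ compact ball $\|h\|_\infty\le\ln(2/s)$. It is affine in $(G,M)$, which ranges over a convex set. It is convex and lower semicontinuous in $h$, being the supremum of its tangent functionals. Under these conditions, Fan's minimax theorem \cite{fan} gives $\min_h\sup_{G,M}J=\sup_{G,M}\min_hJ$.

For a given pair, take $h=\frac12\ln(m/g)$, clipped to the ball. The integrand is then at most $2\sqrt{gm}+\frac s2(g+m)$, so $J\le2-s$. Hence a single $h$ satisfies
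\[
c_G+pc_U+(1-p)c_A\le2-s,
\]
where $c_G=\sup_{\mathcal G}\E e^h$, $c_U=\sup_{\mathcal U}\E e^{-h}$ and $c_A=\sup_{\mathcal A}\E e^{-h}$. Two applications of the inequality of arithmetic and geometric means give
\[
c_G\,c_U^p\,c_A^{1-p}\le(1-s/2)^2\le e^{-s}.
\]
The left side does not change when a constant is added to $h$, so we may take $c_A=1$. With $\lambda=-\ln c_U$, we obtain $c_G\le e^{\lambda p-s}$. Since $\mathcal G\subseteq\mathcal A$, the Cauchy--Schwarz inequality gives $c_G\ge1$, and thus $\lambda\ge s$. The function $h/\lambda$ satisfies \eqref{eq:signal} with $\lambda$ in place of $s$. By Jensen's inequality it is an $(s,p)$-signal, a contradiction.
\end{proof}

\subsection{Converse}
\begin{theorem}[Limit on Any Safe Optimizer]\label{thm:converse}
Let $0<p<p(s)$ and $T\ge2$. For every safe optimizer there is a non-adaptive environment with nominal noise and $\OPT=T$ in which
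\begin{equation}\label{eq:conv}
\sum_{t=1}^Tf_t(\x_t)\le\frac{\alpha T+\sqrt{T\ln T}}{p}
\end{equation}
with probability at least $1-\delta-\sqrt{2Ts}-1/T$.
\end{theorem}
\begin{proof}
Take $G$ and $M$ from Lemma~\ref{lem:dual}. Let $f_t(\x)=\one(\x\ne\x_0)$, and let all rules propose a fixed $\x_1\ne\x_0$. The left side of \eqref{eq:conv} is the number $n$ of trials away from $\x_0$.

Define two random environments. At each iteration, the first independently draws a component of the mixture $G$, that is, a constraint value and a noise law. It assigns this value to all $\x\ne\x_0$. The second does the same with $M$. In both, $q_t(\x_0)$ is drawn independently and uniformly from $[0,B]$.

In the second environment, each trial away from $\x_0$ is unsafe with conditional probability at least $p$. By the Azuma--Hoeffding inequality, there are at least $pn-\sqrt{T\ln T}$ violations with probability $1-T^{-2}$. Since \eqref{eq:safe} holds for every realization of the environment, \eqref{eq:conv} holds with probability at least $1-\delta-T^{-2}$.

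As $B\to\infty$, the total variation distance between a reading at $\x_0$ and the uniform law on $[0,B]$ tends to zero in both environments. All other readings are independent samples from $G$ or from $M$. Up to a term that vanishes as $B\to\infty$, the distance between the two laws of the optimizer's history is therefore at most
\[
\mathrm{TV}(G^{\otimes T},M^{\otimes T})\le\sqrt{1-(1-s)^{2T}}\le\sqrt{2Ts}.
\]
For large $B$, the claim thus holds in the first environment, and hence in one of its realizations. Every such realization has nominal noise and $\OPT=T$.
\end{proof}

\begin{theorem}[Optimal Optimality Ratio]\label{thm:main}
Suppose that $p(s)\to p_\infty$ for every sequence $s=T^{-1+o(1)}$. Then, with $\alpha/0=\infty$,
\begin{equation}
\rho^*=\min\{1,\alpha/p_\infty\},
\end{equation}
and \textsc{Safe-Sig} achieves $\rho^*$. The hypothesis always holds, with $p_\infty=\lim_{s\downarrow0}p(s)$, if the margin and the noise model do not depend on $T$.
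\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:algo} with $1/T$ in place of $\delta$, with $s=N(\ln T)^2/T$, and with $p=\min\{1,p(s)+1/T\}$. Then $\varepsilon_T\to0$, the last term of \eqref{eq:value} is $o(T)$, and $\theta\to\min\{1,\alpha/p_\infty\}$. Conversely, Theorem~\ref{thm:converse} with $s=1/(T\ln T)$ gives $\rho^*\le\alpha/p$ for every $0<p<p_\infty$. The last statement follows from the monotonicity of $p(s)$.
\end{proof}

\section{Noise with a Known Tail Bound}\label{sec:tail}
We first adopt the knowledge assumed in \cite{zhang}. Let $F$ be a distribution function with a density. Let $\mathcal E$ contain all laws with densities that satisfy $\Pr(\epsilon\ge\omega)\le1-F(\omega)$ for every $\omega$, and let $\mathcal E_0=\{F\}$.

\begin{theorem}[Optimal Ratio under a Tail Bound]\label{thm:tail}
(i) For fixed $F$ and $\Delta$, Theorem~\ref{thm:main} holds with
\[
p_\infty=\inf_{\omega:F(\omega)>0}\frac{F(\omega-\Delta)}{F(\omega)}.
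\]
(ii) If $F$ is $\mathcal N(0,\sigma^2)$ and $\Delta=a\sigma/\sqrt{2\ln T}$ with $a>0$ fixed, then $\rho^*=\min\{1,\alpha e^a\}$.
\end{theorem}
\begin{proof}
For $\gamma>0$, let $\psi(\gamma)=\inf_\omega(F(\omega-\Delta)+\gamma)/F(\omega)$, which is positive. We claim that
\begin{equation}\label{eq:sandwich}
(1-s)\psi(\gamma)-\gamma/s\le p(s)\le\psi(3s).
\end{equation}
For the upper bound, apply Lemma~\ref{lem:linear} to
\begin{equation}\label{eq:tailsignal}
h(z)=\one(z<\omega)/F(\omega),
\end{equation}
with $p=F(\omega-\Delta)/F(\omega)$ and $v=1/F(\omega)$. The lemma needs $F(\omega)\ge2s$. Otherwise the resulting bound exceeds $1$ and holds trivially.

For the lower bound, take an $(s,p)$-signal and put $k=1-e^{-s\,\err}$. By \eqref{eq:signal}, the inequality $k\le s\,\err$ and Jensen's inequality,
\begin{equation}\label{eq:k}
k\le1,\qquad \E_Ak\ge0,\qquad \E_Uk\ge1-e^{-s},\qquad \E_Gk\le sp.
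\end{equation}
Let $Z$ have any density, and let $\epsilon\sim F$ be independent of it. The law of $\min\{Z-q,\epsilon\}$ belongs to $\mathcal E$, and the corresponding reading $\min\{Z,q+\epsilon\}$ converges to $Z$ in total variation as $q\to\infty$. Hence $\E k(Z)\ge0$, and so $k\ge0$ almost everywhere.

Write $\psi=\psi(\gamma)$ and define
\[
\tilde F(\omega)=\min\big\{1,\ F(\omega-\Delta)/\psi+\min\{F(\omega),\gamma/\psi\}\big\}.
\]
By the definition of $\psi$ we have $\tilde F\ge F$, so $\tilde F\in\mathcal E$. Use this noise law in \eqref{eq:k} and let $q\uparrow0$. Since $0\le k\le1$,
\[
s(1-s)\le1-e^{-s}\le\int k\,d\tilde F\le(sp+\gamma)/\psi.
\]
This proves \eqref{eq:sandwich}. Part (i) follows with $\gamma=s^2$.

For (ii), the ratio $F(\omega-\Delta)/F(\omega)$ is increasing in $\omega$ by log-concavity. At $\omega_c=-c\sigma\sqrt{2\ln T}$, with $c>0$, it tends to $e^{-ca}$, and $F(\omega_c)=T^{-c^2+o(1)}$. Let $\gamma=T^{-1+o(1)}$. For $c<1$, the choice $\omega=\omega_c$ gives $\psi(\gamma)\le e^{-ca}+o(1)$. For $c>1$ and large $T$, we have $\gamma/F(\omega)\ge1$ whenever $\omega\le\omega_c$, so $\psi(\gamma)\ge e^{-ca}-o(1)$. Thus $\psi(\gamma)\to e^{-a}$. Taking $\gamma=s/\ln T$ in \eqref{eq:sandwich} gives $p_\infty=e^{-a}$.
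\end{proof}

For Gaussian tails, the optimal threshold in \eqref{eq:tailsignal} is $-(1-o(1))\sigma\sqrt{2\ln T}$, the negative of the threshold of \textsc{P-Safe-Bocp} to first order. The optimal signal flags only a small fraction of the borderline unsafe trials, and gives each flag a large weight.

\section{Noise with a Known Law}\label{sec:known}

\subsection{Optimality Guarantees}
For Laplace noise of scale $\sigma$, Theorem~\ref{thm:tail} gives $\rho^*=\min\{1,\alpha e^{\Delta/\sigma}\}$. This loss disappears when the law itself is known.

\begin{proposition}[Fixed Margins]
Let $\mathcal E=\mathcal E_0$ consist of one law whose characteristic function has no real zeros. Then $\rho^*=1$ for every fixed $\Delta>0$.
\end{proposition}
\begin{proof}
Let $\nu$ be the density of $-\epsilon$. By Wiener's Tauberian theorem \cite[Ch.~9]{rudin}, the convolutions $k*\nu$ with $k\in L^1$ are dense in $L^1$. Choose a real $k$ such that $k*\nu$ is within $\gamma$ of the uniform density on $[0,\Delta]$. The bounded function $h=\gamma+\one_{(-\infty,0)}*k$ has $\E h(q+\epsilon)=\gamma+\int_q^\infty k*\nu$. Lemma~\ref{lem:linear} gives $p_\infty\le2\gamma$ for every $\gamma>0$.
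\end{proof}

The remaining question is how quickly the margin may vanish. We answer it in two Gaussian models, each with $\mathcal E=\mathcal E_0$.

\noindent$\bullet$ \emph{Model 0 (exact):} the noise is $\mathcal N(0,\sigma^2)$. We set $L=\ln T$.

\noindent$\bullet$ \emph{Model 1 (outliers):} the noise is $(1-\eta)\mathcal N(0,\sigma^2)+\eta W$, where $W$ is any law with a density, $\eta\to0$ and $\eta\ge T^{-1/2}$. We set $L=2\ln(1/\eta)$.

Write $\zeta=x+iy$, $x_-=\max\{-x,0\}$ and $\Gamma=[0,\infty)$. Define the obstacles
\begin{equation}\label{eq:obstacle}
Q_0(\zeta)=\frac{y^2}2+\min_{1/2\le\vartheta\le1}\Big\{\vartheta+\frac{1-\vartheta}{2\vartheta}x_-^2\Big\},\qquad Q_1(\zeta)=\frac{1+y^2}2.
\end{equation}
They satisfy $Q_1\le Q_0\le Q_1+\frac12\min\{1,x_-^2\}$, and $\ln Q_j$ is Lipschitz. Call a subharmonic function $v$ on $\mathbb C$ \emph{admissible} for model $j$ if $v\le Q_j$ everywhere and $v\le0$ on $\Gamma$. Let $u_j$ be the pointwise supremum of the admissible functions, and let
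\begin{equation}\label{eq:kappa}
\kappa_j=\lim_{x\downarrow0}\frac{u_j(-x)}{2\sqrt x}.
\end{equation}

\begin{theorem}[Optimal Ratio under Gaussian Noise]\label{thm:gauss}
In model $j\in\{0,1\}$, let $\Delta=a\sigma L^{-3/2}$ with $a>0$ fixed. Then
\begin{equation}
\rho^*=\min\{1,\ \alpha\cosh^2(\kappa_j\sqrt a)\}.
\end{equation}
The limits \eqref{eq:kappa} exist, and
\begin{equation}\label{eq:values}
\kappa_1=\sqrt{\frac2{3\pi}},\qquad \kappa_1\le\kappa_0\le\Big(1+\frac8{5\pi^2}\Big)\kappa_1.
\end{equation}
\end{theorem}

Numerically, $0.460<\kappa_0<0.536$. Safety costs nothing asymptotically if and only if $a\ge a_j^*$, where
\[
a_j^*=\arcosh^2(\alpha^{-1/2})/\kappa_j^2.
\]
As $a\downarrow0$, the ratio falls to the value $\alpha$ obtained by ignoring the safety feedback.

The proof uses the fact that the Gaussian mean of a signal is an entire function of the constraint value. The allowed size of the signal limits the growth of this function, and the obstacles \eqref{eq:obstacle} describe that limit. We first study the envelopes $u_j$. We then find how quickly such an entire function can rise to the left of a half-line on which it is bounded.

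\subsection{The Obstacle Problem}
Let $d(\zeta)$ be the distance from $\zeta$ to $\Gamma$. We use standard facts on subharmonic functions, for which see \cite{ransford}.

\begin{lemma}[Structure of the Envelope]\label{lem:env}
Let $u=u_j$. Then $u$ is admissible and non-negative, and $u(\zeta)\to0$ as $d(\zeta)\to0$. There are $r_0\in(0,1)$ and an odd holomorphic function $\Theta$ on $\{w:d(w^2)<3r_0\}$, real on $\R$, such that
\begin{equation}\label{eq:theta}
u(w^2)=|\im\Theta(w)|,\qquad\Theta'(0)=2\kappa_j,\qquad\inf_{r_0\le d(\zeta)\le2r_0}u(\zeta)>0.
\end{equation}
Moreover, \eqref{eq:values} holds.
\end{lemma}
\begin{proof}
\emph{Step 1: a conformal map.} For $|t|<1$, let $X(t)=\frac2\pi(t\artanh t-1)$, and let $\Omega=\{x+iy:|y|<1,\ x>X(y)\}$. For $\im w<0$, define
\[
Z(w)=\frac1\pi\int_{-1}^1\frac{t\,dt}{w-t}=\frac2\pi\int_0^1\frac{t^2\,dt}{w^2-t^2},\qquad
\Xi(w)=\frac1\pi\int_{-1}^1\frac{1+t^2}{2}\,\frac{dt}{w-t}.
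\]
The function $Z$ maps the fourth quadrant into the upper half-plane. It maps the negative imaginary axis monotonically onto $(-2/\pi,0)$, each $t\in(0,1)$ to $X(t)+it$, and $(1,\infty)$ monotonically onto $(0,\infty)$. Its boundary values thus trace the boundary of $\Omega\cap\{y>0\}$ once on the Riemann sphere. By the argument principle and reflection, $Z$ maps the lower half-plane conformally onto $\Omega\setminus\Gamma$.

\emph{Step 2: the envelope $u_1$.} Define $\tilde u(Z(w))=\im\Xi(w)$ on $\Omega\setminus\Gamma$, with $\tilde u=0$ on $\Gamma$ and $\tilde u=Q_1$ outside $\Omega$. Since $\im\Xi$ is the Poisson integral of $\frac12(1+t^2)\one(|t|<1)$, the function $\tilde u$ is continuous, and positive off $\Gamma$. Also,
\[
\Xi'(w)-wZ'(w)=-\frac1{2\pi}\int_{-1}^1\Big(1+\frac{1-w^2}{(w-t)^2}\Big)dt=0.
\]
Hence $\nabla\tilde u=(\im w,\re w)$ at the point $Z(w)$.

On $\partial\Omega$ this gradient equals $(0,y)=\nabla Q_1$. So $\tilde u$ is $C^1$ off $\Gamma$, with Laplacian $0$ in $\Omega\setminus\Gamma$ and $1$ outside $\Omega$. On $\Gamma$ it attains its minimum. It is therefore subharmonic on $\mathbb C$. Since $\partial_x\tilde u<0$ in $\Omega\setminus\Gamma$, moving left to $\partial\Omega$ shows that $\tilde u\le Q_1$. Thus $\tilde u$ is admissible.

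Any function admissible for model 1 is bounded above in $\Omega$, and is at most $\tilde u$ outside $\Omega\setminus\Gamma$. By the extended maximum principle, it is at most $\tilde u$ everywhere. Hence $u_1=\tilde u$. As $w\to\infty$, we have $Z(w)\sim2/(3\pi w^2)$ and $\Xi(w)\sim4/(3\pi w)$. Taking $w$ on the imaginary axis gives $\kappa_1=\sqrt{2/(3\pi)}$.

\emph{Step 3: behavior near $\Gamma$.} Since $Q_1\le Q_0\le2Q_1$, we have $u_1\le u\le2u_1$. The upper semicontinuous regularization of $u$ is therefore admissible, and so it equals $u$. For $c\ge0$, the function $u_1(\cdot+c)$ is admissible for model 1, so $u_1(\zeta+c)\le u_1(\zeta)$. Continuity of $u_1$ at $0$ then shows that $u(\zeta)\to0$ as $d(\zeta)\to0$.

Choose $r_0$ such that $u<1/4$ where $d<3r_0$. Since $Q_j\ge1/2$, replacing $u$ by its Poisson integral on a small disc in $\{0<d<3r_0\}$ preserves admissibility. Hence $u$ is harmonic there. The function $|y|$ is admissible, so $u\ge\max\{|y|,u_1\}$. This gives the positive infimum in \eqref{eq:theta}.

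The domain $\{w:d(w^2)<3r_0\}$ is star-shaped. In its upper half, $u(w^2)$ is harmonic and vanishes on $\R$. By Schwarz reflection, it equals $\im\Theta$ there, for a function $\Theta$ that is holomorphic on the whole domain and real on $\R$, with $\Theta(0)=0$. The symmetry $u(\bar\zeta)=u(\zeta)$ makes $\Theta$ odd. Setting $w=i\sqrt x$ shows that the limit \eqref{eq:kappa} exists and equals $\Theta'(0)/2$.

\emph{Step 4: the constant $\kappa_0$.} From $u_0\ge u_1$ we get $\kappa_0\ge\kappa_1$. Since $X(t)_-\le\frac2\pi(1-t^2)$, the maximum principle bounds $u_0\circ Z$ by the Poisson integral of
\[
\Big(\frac{1+t^2}2+\frac2{\pi^2}(1-t^2)^2\Big)\one(|t|<1).
\]
As $w\to-i\infty$, the ratio of this Poisson integral to $\im\Xi(w)$ tends to the ratio of the total masses, which is $\big(\frac43+\frac{32}{15\pi^2}\big)/\frac43=1+\frac8{5\pi^2}$.
\end{proof}

\subsection{A Sharp Growth Bound}
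In this subsection we drop the index $j$ and let $L\to\infty$. Constants $C$ do not depend on $L$ or $\zeta$.

\begin{lemma}[Growth Next to a Half-Line]\label{lem:cheb}
(i) Let $g_L$ be entire, with $0\le g_L\le1$ on $\Gamma$ and $\ln|g_L(\sqrt L\zeta)|\le(1+o(1))LQ(\zeta)$ uniformly in $\zeta$. Then
\[
\limsup|g_L(-aL^{-3/2})|\le\cosh^2(\kappa\sqrt a).
\]
(ii) For every $\lambda\in(0,1)$ there are $\lambda'\in(0,1)$, $r>0$ and entire functions $g_L$, non-negative on $\R$, such that for large $L$
\begin{gather*}
|g_L(\sqrt L\zeta)|\le e^{\lambda'LQ(\zeta)}\ \text{ on }\mathbb C,\qquad g_L\le1+o(1)\ \text{ on }\Gamma,\\
g_L\ge\cosh^2(\lambda\kappa\sqrt a)-o(1)\ \text{ on }[-r\sqrt L,\,-aL^{-3/2}].
\end{gather*}
\end{lemma}
\begin{proof}
(i) After division by $(1+o(1))L$, the function $\ln|g_L(\sqrt L\zeta)|$ is admissible, and hence at most $u$. Put $Y_L(w)=g_L(L^{-3/2}w^2)$. By \eqref{eq:theta}, locally uniformly in $w$,
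\[
\ln|Y_L(w)|\le(1+o(1))L\,|\im\Theta(w/L)|\to2\kappa|\im w|.
\]
By Montel's theorem, every subsequence has a further subsequence that converges to an even entire function $Y$ of exponential type at most $2\kappa$, with $0\le Y\le1$ on $\R$.

Bernstein's inequality \cite[Ch.~11]{boas} states that an entire function of exponential type at most $c$ that is bounded by $1$ on $\R$ has $n$th derivative bounded by $c^n$ on $\R$. Apply it to $2Y-1$ and sum the even Taylor series. This gives $|2Y(i\sqrt a)-1|\le\cosh(2\kappa\sqrt a)$, so $|Y(i\sqrt a)|\le\cosh^2(\kappa\sqrt a)$.

(ii) Since $\Theta$ is odd,
\[
K(\zeta)=\cos\big(\lambda L\,\Theta(\sqrt\zeta)/2\big)
\]
is holomorphic on $\{d<3r_0\}$. It satisfies $|K|^2\le e^{\lambda Lu}$. On the negative axis, $\Theta(\sqrt\zeta)$ is purely imaginary, so $K=\cosh(\lambda Lu/2)$. We approximate $K$ near $\Gamma$ by an entire function.

Let $S(\zeta)=\sin\zeta/\zeta$, so that $|S|\le Ce^{|y|}/(1+|\zeta|)$, and $|S|\le1$ on $\R$. Let $\chi$ be a smooth cutoff with bounded gradient, equal to $1$ where $d\le r_0$ and to $0$ where $d\ge2r_0$. Fix $\lambda<\lambda_1<\lambda_2<\lambda'<1$.

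H\"ormander's theorem \cite[Theorem 4.4.2]{hormander} states that, if $\phi$ is subharmonic on $\mathbb C$ and $\int|b|^2e^{-\phi}<\infty$, then $\bar\partial V=b$ has a solution with $\int|V|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|b|^2e^{-\phi}$. Apply it with $\phi=\lambda_1Lu$ and $b=KS\,\bar\partial\chi$. On the support of $b$, the function $u$ is bounded away from zero and $S$ is square integrable. Hence, for some $c>0$,
\begin{equation}\label{eq:dbar}
\int|V|^2e^{-\lambda_1Lu}(1+|\zeta|^2)^{-2}\le Ce^{-cL}.
\end{equation}
The function $\Psi=\chi KS-V$ is entire. Define
\[
g_L(\sqrt L\zeta)=\Psi(\zeta)\,\overline{\Psi(\bar\zeta)}\,S(\zeta)^4,
\]
which is entire, and non-negative on $\R$.

Since $u\le Q$, we have $\int|\Psi|^2e^{-\lambda_1LQ}(1+|\zeta|^2)^{-2}\le C$. As $\ln Q$ is Lipschitz, the mean value inequality on discs of a small fixed radius gives $|\Psi|^2\le C(1+|\zeta|^2)^2e^{\lambda_2LQ}$. Therefore $|g_L(\sqrt L\zeta)|\le Ce^{4|y|+\lambda_2LQ}$. This is at most $e^{\lambda'LQ}$ for large $L$, because $Q\ge\max\{|y|,1/2\}$.

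Choose $r<r_0/2$ so small that $u\le c/2$ where $d\le2r$, and that $u(-x)$ is increasing for $x\in[0,r]$. The latter is possible because $\Theta'(0)>0$. For real $\zeta\ge-r$, the function $V$ is holomorphic on the disc of radius $r$ about $\zeta$. So \eqref{eq:dbar} gives $|V(\zeta)S(\zeta)^2|\le Ce^{-cL/4}$. Uniformly over such $\zeta$,
\[
g_L(\sqrt L\zeta)^{1/2}=|K(\zeta)S(\zeta)^3|+o(1).
\]
On $\Gamma$, this is at most $1+o(1)$. For $-1/L\le\zeta\le-a/L^2$, we have $S\to1$ and $K\ge\cosh(\lambda Lu(-a/L^2)/2)\to\cosh(\lambda\kappa\sqrt a)$. For $-r\le\zeta\le-1/L$, we have $S\ge1/2$ and $K\to\infty$ uniformly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:env}, it remains to show that $p(s)\to1/\cosh^2(\kappa\sqrt a)$ for $s=T^{-1+o(1)}$. Rescale so that $\sigma=1$, and subtract $\Delta$ from all readings. With $\mu=q-\Delta$, good trials have $\mu\ge0$ and unsafe trials have $\mu<-\Delta$. Let $\varphi$ be the standard Gaussian density, and let $\E_\mu$ denote expectation under $\mathcal N(\mu,1)$.

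\begin{proof}[Upper bound on $p(s)$]
Take $g_L$ from Lemma~\ref{lem:cheb}(ii), and define the real function
\[
h_0(z)=\int g_L(z+iy)\varphi(y)\,dy.
\]
The integral converges because $|g_L(z+iy)|\le e^{\lambda'L+\lambda'y^2/2}$. The same bound permits Fubini's theorem. The standard Gaussian law on $\mathbb C$ is rotation invariant, so the mean value property gives $\E_\mu h_0=g_L(\mu)$.

Let $m_L$ be the minimum of $g_L$ on $[-r\sqrt L,-\Delta]$, and set
\[
h(z)=h_0(z)/m_L+2\cdot\one(z<-r\sqrt L).
\]
Then $\E_\mu h\ge0$ for all $\mu$, and $\E_\mu h\ge1$ for $\mu<-\Delta$. Uniformly over $\mu\ge0$, we have $\E_\mu h\le1/\cosh^2(\lambda\kappa\sqrt a)+o(1)$.

In model 1, the growth bound gives $\|h\|_\infty\le Ce^{\lambda'L/2}=C\eta^{-\lambda'}$. Outliers change the mean of $h$ by at most $2\eta\|h\|_\infty=o(1)$, and we add this constant to $h$. Moreover, $s\|h\|_\infty^2\le CsT^{\lambda'}\to0$.

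In model 0, the growth bound gives $\|h\|_\infty\le CT^{\lambda'}$, and $|h_0(z)|\le CT^{\lambda'/2}$ for $z\ge0$. For $z<0$, shift the line of integration to obtain
\[
h_0(z)=\frac1{\sqrt{2\pi}}\int g_L(z/2+iy)\,e^{(iy-z/2)^2/2}\,dy.
\]
Since $Q_0\le(1+x^2+y^2)/2$, this gives $|h_0(z)|\le CT^{\lambda'/2}e^{(1+\lambda')z^2/8}$. For $\mu\ge0$ and $z<0$ we have $\varphi(z-\mu)\le\varphi(z)$. As $\lambda'<1$, it follows that $\E_\mu h^2\le CT^{\lambda'}$ for all $\mu\ge0$.

In both models, Lemma~\ref{lem:linear} applies with $s\|h\|_\infty\to0$ and $sv\to0$. Hence $\limsup p(s)\le1/\cosh^2(\lambda\kappa\sqrt a)$. Let $\lambda\uparrow1$.
\end{proof}

\begin{proof}[Lower bound on $p(s)$]
Fix $p\in(0,1]$, and suppose that $(s,p)$-signals exist for infinitely many $T$. Put $k=1-e^{-s\,\err}$, which satisfies \eqref{eq:k}. The function $\mu\mapsto\E_\mu k=\int k(z)\varphi(z-\mu)\,dz$ extends to an entire function with
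\begin{equation}\label{eq:ext}
|\E_{x+iy}k|\le e^{y^2/2}\,\E_x|k|.
\end{equation}

In model 0, let $g(\mu)=\E_\mu k/(sp)$. Since $\E_xk\ge0$, we have $\E_x|k|\le2\E_xk_+$, where $k_+=\max\{k,0\}\le1$. The inequality $k_+^2\le e^{s\,\err}+e^{-s\,\err}-2$ and \eqref{eq:signal} give $\E_xk_+^2\le e^{sp}-1\le2s$ for $x\ge0$. We deduce that, for all real $x$ and all $\vartheta\in[1/2,1]$,
\[
\E_xk_+\le(2s)^{1-\vartheta}\exp\Big(\frac{1-\vartheta}{2\vartheta}x_-^2\Big).
\]
For $x\ge0$, this follows from the Cauchy--Schwarz inequality. For $x<0$, write $\E_xk_+=\E_0[k_+e^{xz-x^2/2}]$, apply H\"older's inequality with exponents $1/(1-\vartheta)$ and $1/\vartheta$, and use $k_+^{1/(1-\vartheta)}\le k_+^2$; the case $\vartheta=1$ is trivial. Combining this with \eqref{eq:ext} and minimizing over $\vartheta$ gives $\ln|g(\sqrt L\zeta)|\le(1+o(1))LQ_0(\zeta)$.

In model 1, let $\underline k$ and $\overline k$ be the essential infimum and supremum of $k$. The law of an outlier reading is arbitrary, so \eqref{eq:k} gives, for $\mu\ge0$,
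\[
0\le(1-\eta)\E_\mu k+\eta\underline k\le(1-\eta)\E_\mu k+\eta\overline k\le sp.
\]
Thus $\overline k-\underline k\le sp/\eta$, $\overline k\ge0$ and $\underline k\le sp$, whence $\|k\|_\infty\le2sp/\eta$. Let $g(\mu)=((1-\eta)\E_\mu k+\eta\underline k)/(sp)$. By \eqref{eq:ext}, $|g(\sqrt L\zeta)|\le2e^{LQ_1(\zeta)}$.

In both models, \eqref{eq:k} shows that $0\le g\le1$ on $\Gamma$. By continuity, it also shows that $g(-\Delta)\ge(1-e^{-s})/(sp)$, which tends to $1/p$. Lemma~\ref{lem:cheb}(i) yields $1/p\le\cosh^2(\kappa\sqrt a)$.
\end{proof}

\subsection{Auditing a Completed Run}
The same analysis gives the sharp constant in the testing counterpart of the estimation problem of \cite{carpentier}.

\begin{corollary}
Observe independent $z_t\sim\mathcal N(q_t,\sigma^2)$ for $t=1,\dots,T$. Consider testing ``all $q_t\ge a\sigma(\ln T)^{-3/2}$'' against ``more than $\alpha T$ of the $q_t$ are negative''. The minimax sum of the two error probabilities tends to $0$ if $a>a_0^*$, and to $1$ if $0<a<a_0^*$.
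\end{corollary}
\begin{proof}
If $a>a_0^*$, then for some fixed $p<\alpha$ there is an $(s,p)$-signal with $s=(\ln T)/T$. Compare $\sum_t\err(z_t)$ with $(p+\alpha)T/2$. By \eqref{eq:signal} and Markov's inequality, each error probability is at most $e^{-sT(\alpha-p)/2}$.

If $a<a_0^*$, apply Lemma~\ref{lem:dual} with $\alpha<p<p_\infty$ and $s=1/(T\ln T)$. Then $\mathrm{TV}(G^{\otimes T},M^{\otimes T})\to0$. Under $M^{\otimes T}$, more than $\alpha T$ of the means are negative with probability tending to one.
\end{proof}

\section{Conclusions}\label{sec:end}
We have determined the asymptotic trade-off between violation rate, safety margin and optimality ratio for arbitrary objectives and constraints. Accumulating an error signal, as proposed in \cite{zhang}, is an optimal way to enforce safety, provided that the signal is designed to count unsafe trials and is not required to identify them. Under Gaussian noise, the margin needed for full optimality then decreases as $(\ln T)^{-3/2}$.

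The results have three limitations. First, the exact laws are asymptotic in $\ln T$; Theorems~\ref{thm:algo} and \ref{thm:converse} and the bounds \eqref{eq:sandwich} are the statements that apply at a given horizon. Second, the converse uses constraint values that change between trials. For a fixed constraint that can be measured repeatedly at one solution, our guarantees remain valid, but averaging can improve on them. Third, $\kappa_0$ is characterized by \eqref{eq:kappa} and bounded in \eqref{eq:values}, but we have no closed form for it. Natural extensions include several simultaneous constraints, and benchmarks that are themselves allowed a positive violation rate.

\end{document}
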